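# THE OPTIMAL COST OF MODERATE DEVIATIONS IMPORTANCE SAMPLING FOR SMOOTH RECURSIONS WITH FINITELY MANY INCREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling for an $n$-step stochastic recursion normally spends $n$ operations on each sample. We show that much less is needed, in unit-cost real arithmetic, when there are finitely many increments whose probabilities are bounded below and have $s$ bounded derivatives in the state. For $s\ge3$ and every moderate deviations scale $a(n)$, the probability of ending outside a polyhedron, with nondegenerate noise across each face, has an unbiased estimator with bounded relative error and expected cost $O((n/a(n)^2)^{1/(2s+1)})$. An example shows that in the worst case no algorithm, biased or not, improves this order. The main tool, valid for $s\ge1$, is an exact sampler for the terminal state with the worst-case optimal expected cost $O(n^{1/(2s+1)})$.

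*Keywords:* Moderate deviations; importance sampling; exact simulation; bounded relative error; complexity

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10, 65Y20

## 1. Introduction

The work needed to estimate a small probability by simulation is the number of samples multiplied by the cost of one sample. Importance sampling is designed to reduce the first factor. Under a large deviations scaling the second factor is usually ignored. Under a moderate deviations scaling it can be the larger of the two.

Dupuis and Johnson [9] studied recursions of the form

$$X^n_{i+1}=X^n_i+\frac1n b(X^n_i)+\frac1n u_i(X^n_i) \tag{1.1}$$

with centered noise. They considered functionals of $a(n)\sqrt n\,(X^n_n-X^0(1))$, where $\dot X^0=b(X^0)$, $a(n)\to0$, and $a(n)\sqrt n\to\infty$. Extending the method of [10], they showed that a subsolution $U$ for the linear Gaussian approximation gives an unbiased estimator whose second moment decays at rate at least $U(0,0)+V(0,0)$. Here $V$ is the value function of the approximation.

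They name expensive trajectories as a reason to use importance sampling for moderately rare events, and they reject simulation of the diffusion approximation because it is biased. Their schemes nevertheless generate all $n$ steps. For a probability of order $n^{-\beta}$, an asymptotically optimal scheme lowers the total work from $n^{1+\beta}$ to $n^{1+o(1)}$. No further reduction of its variance can take the work below $n$.

We determine how much of this last factor can be removed. Suppose that (1.1) has finitely many increments, whose probabilities are bounded below and have $s$ bounded derivatives. Count real operations and evaluations of these probabilities at unit cost. The results are as follows.

- For $s\ge1$, the state $X^n_n$ can be sampled exactly at expected cost $O(n^{1/(2s+1)})$.
- For $s\ge3$, the probability of ending outside a polyhedron, with nondegenerate noise across each face, can be estimated without bias and with bounded relative error at expected cost $O((n/a(n)^2)^{1/(2s+1)})$. This includes all precomputation, and is $O(n^{2/7})$ at every moderate deviations scale.
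- For $s\ge1$ and subsolutions that are finite minima of affine solutions, the decay rate of [9] can be attained at expected cost $O(a(n)^{-2}n^{1/(2s+1)})$ per sample.
- The first two orders are optimal in the worst case, already with two increments in the plane. The lower bounds allow biased algorithms and count only evaluations of the coefficients.

The schemes of [9] have been extended to slow–fast diffusions [15] and to reaction–diffusion equations [11]. Bounded relative error is known for random walks [7] and, under regularity assumptions, for small noise diffusions [17]. These methods simulate complete trajectories. Sublinear exact simulation is known for models with a particle structure. Batching simulates $n$ interactions of a population protocol in about $n^{1/2}$ operations [4], and was extended to reaction networks in [16]. Those models allow vanishing rates and so are not contained in ours. Our sampler uses no particle structure, and its exponent is $1/3$ already for $s=1$.

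The exponent $1/(2s+1)$ is that of randomized quadrature [2] and of randomized solvers for ordinary differential equations (ODEs) [13], and our lower bound is a reduction to the argument of [2]. Thus an exact sample costs no more than the worst-case cost of locating $X^0(1)$ to within one standard deviation.

Several other ingredients have precedents for diffusions. Randomized parametrix expansions, with time gaps chosen to cancel singularities, appear in [1], [3]. Unbiased estimators of exponentials are used in [5], short-time rejection and Bernoulli factories in [6], and branching near the terminal time in [12]. What is needed here is a two-sided bound on the transition probabilities of a long block of steps. It must be tight enough in the tails for Huber's Bernoulli factory [14] to run at bounded expected cost.

The upper bounds do not cover the general noise distributions of [9]. The estimators can take negative values, and we have neither optimized the constants nor run numerical experiments.

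Section 2 fixes the model and collects elementary lemmas, and Section 3 states the theorems. The exact sampler is built in Section 4. Section 5 gives the example behind the lower bounds, and Section 6 constructs and analyzes the estimators.

## 2. Preliminaries

Fix $v_1,\dots,v_J\in\mathbb R^d$ with $J\ge2$, and write $vy=\sum_jy_jv_j$ for $y\in\mathbb R^J$. Dropping the superscript $n$, we consider the Markov chain

$$X_0=0,\qquad X_{i+1}=X_i+\frac{v_j}{n}\quad\text{with probability }p_j(X_i),\qquad 0\le i<n.$$

**Condition 2.1.** For an integer $s\ge1$ and a constant $K$, the probability vector $p(x)$ is $s$ times continuously differentiable on $\mathbb R^d$. Its derivatives of order at most $s$ are bounded by $K$, and $p_j(x)\ge1/K$ for all $j$ and $x$.

This is (1.1) with $b=vp$, and the assumptions of [8], [9] hold. Let $a=a(n)$ be as in the introduction, and put

$$\varepsilon\doteq\frac1{a\sqrt n},\qquad m\doteq\Big(\frac n{a^2}\Big)^{1/(2s+1)}.$$

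Then $\varepsilon\to0$, $n\varepsilon^2=a^{-2}$, and $(n\varepsilon)^2=m^{2s+1}$. Throughout, $n$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line. They depend only on $d,J,s,K$, the $v_j$, and the fixed vectors $\xi_l$ of Section 3.

**Definition 2.1.** An algorithm knows these parameters and the numbers $n$ and $a$, but learns about $p$ only by evaluating it. One unit of *cost* is charged for an evaluation of $p$, an arithmetic operation, a comparison, a uniform random number, or a value of $\lfloor\cdot\rfloor$, $\exp$, $\log$, or the gamma function.

Define

$$H(x,\alpha)\doteq\log\sum_jp_j(x)e^{\langle\alpha,v_j\rangle},\qquad A(x)\doteq D^2_\alpha H(x,0).$$

Since $H(x,0)=0$, the function $(x,\gamma)\mapsto H(x,\varepsilon\gamma)/\varepsilon$ has bounded derivatives of order at most $s$, uniformly in $\varepsilon$, $x$, and bounded $\gamma$. Let $\dot\Omega=-\Omega\,Db(X^0)$ with $\Omega(1)=I$. The covariance of the linear Gaussian approximation is

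$$\Sigma\doteq\int_0^1\Omega(t)A(X^0(t))\Omega(t)^\top\,dt.$$

**Construction 2.1.** Divide $[0,1]$ into intervals, called *cells*, with endpoints in $\mathbb Z/n$. A *tilt path* is a continuous function $\alpha:[0,1]\to\mathbb R^d$ which on each cell is a polynomial of degree at most $s$, bounded by 1 together with its derivatives. Put $\alpha_i=\alpha(i/n)$, let $\alpha(t)=\alpha(1)$ for $t>1$, and define

$$\pi_j(t,x)\doteq p_j(x)\exp\{\langle\alpha(t),v_j\rangle-H(x,\alpha(t))\}.$$

The tilted chain $\bar X$ starts at 0 and moves from $\bar X_i$ to $\bar X_i+v_j/n$ with probability $\pi_j((i+1)/n,\bar X_i)$. Its filtration is denoted by $\mathcal F_i$.

Summation by parts expresses the likelihood ratio of the original chain with respect to the tilted one as

$$L=\exp\Big\{-n\langle\alpha_n,\bar X_n\rangle+\sum_{i=0}^{n-1}\Psi_i(\bar X_i)\Big\},\qquad \Psi_i(x)\doteq H(x,\alpha_{i+1})+n\langle\alpha_{i+1}-\alpha_i,x\rangle. \tag{2.1}$$

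**Lemma 2.1.** *Let $i<i'$. Suppose that $\phi(i/n)=\bar X_i$ and $\|\dot\phi-D_\alpha H(\phi,\alpha)\|\le\rho$ on $[i/n,i'/n]$. Then*

$$\max_{i\le l\le i'}\|\bar X_l-\phi(l/n)\|\le C\Big(\rho+(1+\zeta)\frac{\sqrt{i'-i}}n\Big),$$

*where $\zeta\ge0$ satisfies $\mathbb E[e^{c\zeta^2}\mid\mathcal F_i]\le2$.*

*Proof.* The variables $n(\bar X_{l+1}-\bar X_l)-D_\alpha H(\bar X_l,\alpha_{l+1})$, $i\le l<i'$, are bounded martingale differences. Let $\zeta\sqrt{i'-i}$ be the largest norm of their partial sums. The first bound follows from Gronwall's inequality, and the second from the maximal Azuma–Hoeffding inequality. □

**Lemma 2.2.** *Let $1\le r\le s$, and let $g(t,y)$ have bounded derivatives of order at most $r$ for $t\in[t_0,t_0+h]$, where $h\le1$. From a bounded number of values of $g$ one can compute, at bounded cost, a polynomial $\phi$ of degree at most $r$ with prescribed value at $t_0$, bounded derivatives, and*

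$$\|\dot\phi-g(t,\phi)\|\le Ch^r\quad\text{on }[t_0,t_0+h].$$

*If the components of $g$ sum to 1, so do those of $\dot\phi$.*

*Proof.* Let $\mathcal I$ denote interpolation at $r$ equally spaced nodes. It is bounded in the supremum norm and in the $C^r$ norm, and $\|u-\mathcal Iu\|_\infty\le Ch^r\|u\|_{C^r}$. Start from the constant path $\phi^0$ and set $\dot\phi^{l+1}=\mathcal I[g(\cdot,\phi^l)]$, keeping the initial value. By induction, the first $r$ iterates have bounded derivatives and satisfy $\|\phi^{l+1}-\phi^l\|_\infty\le Ch^{l+1}$. Take $\phi=\phi^r$. □

The iterates stay within $Ch$ of the initial point, so local bounds on $g$ suffice when $h$ is small.

**Lemma 2.3.** *Let $\Psi_i$ and $c_i$ be numbers with $|\Psi_i-c_i|\le C$. Mark each index independently with probability $\varrho\in(0,1]$. Then*

$$e^{\sum_ic_i}\prod_{i\ \mathrm{marked}}\Big(1+\frac{e^{\Psi_i-c_i}-1}{\varrho}\Big)$$

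*has mean $e^{\sum_i\Psi_i}$. Its second moment is at most the square of its mean times $\exp\{C(\varrho^{-1}-1)\sum_i(\Psi_i-c_i)^2\}$.*

*Proof.* The factors contributed by the indices are independent. With $u=\Psi_i-c_i$, the $i$th has mean $e^u$ and variance $(\varrho^{-1}-1)(e^u-1)^2$. □

The marks can be generated from their geometric gaps, at bounded cost per mark. The $c_i$ will come from interpolation. Suppose that $[i/n,i'/n]$ lies in one cell, and that $\alpha/\varepsilon$ and a polynomial $\phi$ are bounded there together with their derivatives. Then $\Psi_l(\phi(l/n))$ is the restriction of a function of $l/n$ whose derivatives of order at most $s$ are bounded by $C\varepsilon$. Interpolation gives a polynomial $l\mapsto c_l$ of degree less than $s$ with

$$|\Psi_l(\phi(l/n))-c_l|\le C\varepsilon\Big(\frac{i'-i}n\Big)^s,\qquad i\le l<i'. \tag{2.2}$$

Both this polynomial and the sum $\sum_{i\le l<i'}c_l$ can be computed at bounded cost.

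## 3. Importance sampling without complete trajectories

### 3.1. Upper bounds

The first result allows long stretches of a trajectory to be skipped without changing the distribution of the states that are generated.

**Theorem 3.1.** *Assume Condition 2.1. Let $\alpha$ be a tilt path, let $i<i'$, and suppose that $[i/n,i'/n]$ meets $\ell$ cells. Given $\bar X_i$, an exact sample of $\bar X_{i'}$ can be generated at expected cost at most*

$$C\Big(\ell+\frac{i'-i}{n}\,n^{1/(2s+1)}\Big).$$

*In particular, $X_n$ can be sampled exactly at expected cost at most $Cn^{1/(2s+1)}$.*

Next consider the escape probability

$$Z_n\doteq\mathbb P\{\langle\xi_l,X_n\rangle\ge z_l\text{ for some }l\},$$

where the $\xi_l$ are finitely many fixed unit vectors. The thresholds $z_l$ are given to the algorithm, but $X^0(1)$ is not.

**Condition 3.1.** For each $l$, the numbers $\langle\xi_l,v_j\rangle$, $1\le j\le J$, are not all equal, and

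$$\varepsilon/K\le z_l-\langle\xi_l,X^0(1)\rangle\le K\varepsilon.$$

**Theorem 3.2.** *Assume Condition 2.1 with $s\ge3$, and Condition 3.1. There is an estimator $r^n$, of total expected cost at most $Cm$, such that*

$$\mathbb Er^n=Z_n\qquad\text{and}\qquad\mathbb E[(r^n)^2]\le CZ_n^2.$$

For general functionals and less smooth coefficients we retain the bound of [9, Theorem 3.1]. Let $G:\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous, bounded below, and computable at unit cost. Let $\hat x_n$ be given points with $\hat x_n-X^0(1)=o(\varepsilon)$, and put $F_n(x)=a^{-2}G((x-\hat x_n)/\varepsilon)$. The moderate deviations principle of [8] implies that

$$\liminf_{n\to\infty}-a^2\log\mathbb Ee^{-F_n(X_n)}\ge V(0,0)\doteq\inf_y\Big\{G(y)+\sup_\xi\big[\langle\xi,y\rangle-\tfrac12\langle\xi,\Sigma\xi\rangle\big]\Big\}. \tag{3.1}$$

As in [9, Section 4], a finite family with $\min_l\{g_l+\langle\xi_l,y\rangle\}\le G(y)$ for all $y$ defines a subsolution with

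$$U(0,0)=\min_l\{g_l-\tfrac12\langle\xi_l,\Sigma\xi_l\rangle\}.$$

Here the $\xi_l$ are arbitrary vectors.

**Theorem 3.3.** *Fix such a family and a model satisfying Condition 2.1. There are unbiased estimators $r^n$ of $\mathbb Ee^{-F_n(X_n)}$, of expected cost at most $Ca^{-2}n^{1/(2s+1)}$, such that*

$$\liminf_{n\to\infty}-a^2\log\mathbb E[(r^n)^2]\ge U(0,0)+V(0,0).$$

For example, suppose that $a^{-2}=O(\log n)$, that $U(0,0)=V(0,0)$, and that (3.1) holds as a limit with equality. Then a fixed relative accuracy costs $n^{1/3+o(1)}$ for continuously differentiable coefficients, in place of $n^{1+o(1)}$.

### 3.2. Lower bounds

**Theorem 3.4.** *Let $s\ge1$, $K\ge4$, $d=J=2$, $v_1=(1,1)$, and $v_2=(1,0)$.*

*(a) Define $Z_n$ by the single face $\xi=(0,1)$, $z=\frac12+\varepsilon$. Suppose that a randomized algorithm returns a number in $[Z_n/2,2Z_n]$ with probability at least $3/4$, for every $p$ satisfying Conditions 2.1 and 3.1. Then for some such $p$ it makes at least $cm$ evaluations on average.*

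*(b) Suppose that the output of a randomized algorithm is within $1/8$ of $X_n$ in total variation, for every $p$ satisfying Condition 2.1. Then for some such $p$ it makes at least $cn^{1/(2s+1)}$ evaluations on average.*

The unfavorable $p$ may depend on $n$. By Chebyshev's inequality, the average of a bounded number of copies of the estimator in Theorem 3.2 has the accuracy required in (a). The cost bounds in Theorems 3.1 and 3.2 are therefore sharp up to constants.

## 4. Constructing exact samples

Within a block of steps we record how often each increment has occurred. On $\mathbb R^J$, let $|\cdot|$ be the $\ell^1$ norm and let $e_j$ be the unit vectors.

Fix $\kappa>0$ and an integer $N\ge1$. Let $f(y)$, for $y\in\mathbb R_+^J$ with $|y|\le1$, and $q(t)$, for $t\in[0,1]$, be continuous probability vectors with entries at least $\kappa$. Put $\Phi(t)=\int_0^tq$, and assume that

$$|f(y)-f(y')|\le\delta|y-y'|,\qquad |f(\Phi(t))-q(t)|\le\delta N^{-1/2}. \tag{4.1}$$

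Let $S_0=0$, and let $S_{i+1}=S_i+e_j$ with probability $f_j(S_i/N)$. For $k$ in $\mathcal K\doteq\{k\in\mathbb N_0^J:|k|=N\}$, define

$$P(k)\doteq\mathbb P\{S_N=k\},\qquad I(k)\doteq\sum_jk_j\log\frac{k_j}{N\Phi_j(1)},\qquad u(k)\doteq\frac{|k-N\Phi(1)|}{\sqrt N}.$$

Pinsker's inequality and the chi-square bound for relative entropy give

$$u(k)^2/2\le I(k)\le u(k)^2/\kappa. \tag{4.2}$$

**Proposition 4.1.** *There are $\delta\in(0,\kappa)$ and $C_0>1$, depending only on $J$ and $\kappa$, for which (4.1) implies the following.*

*(a) For all $k\in\mathcal K$,*

$$C_0^{-1}N^{-(J-1)/2}e^{-5I(k)/4}\le P(k)\le\bar P(k)\doteq C_0N^{-(J-1)/2}e^{-3I(k)/4}.$$

*(b) Suppose that a function $\omega\ge0$, a probability mass function $g$ on $\mathbb Z^J$, and a known number $\Lambda$ satisfy*

$$\omega(k)N^{-(J-1)/2}e^{-I(k)/4}\le\Lambda g(k),\qquad k\in\mathcal K. \tag{4.3}$$

*Suppose also that $f,q,\Phi,\omega,g$ can be evaluated, and $g$ sampled, at bounded cost. Then there is a trial of bounded expected cost which returns each $k\in\mathcal K$ with probability $\omega(k)P(k)/(C_0\Lambda)$, and otherwise fails.*

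The proof occupies the next three subsections.

### 4.1. A bounded unbiased estimate of $P(k)$

Write $\mathrm{Po}(\lambda,y)=e^{-\lambda}\lambda^y/y!$, with the value 0 for $y<0$, and let $\ell(y,\lambda)=y\log(y/\lambda)-y+\lambda$. Let $g_\lambda$ be the law of $\lfloor\lambda+\sqrt{1+\lambda}\,\Theta\rfloor$, where $\Theta$ has density $\frac12(1+|x|)^{-2}$. This law can be evaluated and sampled at bounded cost, and

$$c\Big(1+\frac{|y-\lambda|}{\sqrt{1+\lambda}}\Big)^{-2}\le\sqrt{1+\lambda}\;g_\lambda(y)\le1. \tag{4.4}$$

We first show that, for $\lambda>0$ and $y\in\mathbb N_0$,

$$\mathrm{Po}(\lambda,y)+\sqrt{1+\lambda}\,\big|\mathrm{Po}(\lambda,y-1)-\mathrm{Po}(\lambda,y)\big|\le Cg_\lambda(y)e^{-7\ell(y,\lambda+1)/8}. \tag{4.5}$$

Put $\lambda'=\lambda+1$ and $\ell=\ell(y,\lambda')$. We have $\mathrm{Po}(\lambda,\cdot)\le e\,\mathrm{Po}(\lambda',\cdot)$, and

$$\big|\mathrm{Po}(\lambda,y-1)-\mathrm{Po}(\lambda,y)\big|\le C\,\mathrm{Po}(\lambda',y)\frac{1+|y-\lambda'|}{\lambda'}.$$

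For $\lambda\ge1$ this holds because the left side equals $\mathrm{Po}(\lambda,y)|y-\lambda|/\lambda$. For $\lambda<1$ it follows by bounding the two terms separately.

The inequality $\ell\ge(\sqrt y-\sqrt{\lambda'})^2$ gives

$$|y-\lambda'|\le\sqrt{\lambda'}(1+2\ell),\qquad\sqrt{\lambda'}\le\sqrt{1+y}\,(1+\sqrt\ell).$$

By Stirling's formula, $\mathrm{Po}(\lambda',y)\le C(1+y)^{-1/2}e^{-\ell}$. Hence, using (4.4), the left side of (4.5) divided by $g_\lambda(y)$ is at most $C(1+\ell)^4e^{-\ell}$. This proves (4.5).

Now run the chain $S$ at the jump times of an independent Poisson process of rate $N$, and let $\mathsf P_t$ be its law at time $t$. Only states with $|k|\le N$ will matter. For $k\in\mathcal K$,

$$\mathsf P_1(k)=\mathrm{Po}(N,N)P(k),\qquad \mathrm{Po}(N,N)\asymp N^{-1/2}.$$

Let $T_{t,t'}(y)=\prod_j\mathrm{Po}(N\Phi_j(t')-N\Phi_j(t),y_j)$ and $\nabla_jT(y)=T(y-e_j)-T(y)$. The vector $w(t,y)\doteq f(y/N)-q(t)$ satisfies

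$$\sum_jw_j(t,y)=0,\qquad|w(t,y)|\le\frac{\delta}{\sqrt N}+\frac\delta N|y-N\Phi(t)|. \tag{4.6}$$

Variation of constants in the forward equation gives

$$\mathsf P_{t'}(k)=T_{0,t'}(k)+\int_0^{t'}\sum_{0\le y\le k}\mathsf P_t(y)\,N\sum_jw_j(t,y)\nabla_jT_{t,t'}(k-y)\,dt.$$

This is a finite system of Volterra equations with bounded kernels, so its iteration converges. With $t_0=0$ and $t_{\nu+1}=1$, we obtain

$$\mathsf P_1(k)=\sum_{\nu\ge0}\ \int_{0<t_1<\dots<t_\nu<1}\ \sum_{y^0+\dots+y^\nu=k}\mathcal T\,dt_1\cdots dt_\nu, \tag{4.7}$$

where $y^l\in\mathbb N_0^J$ and

$$\mathcal T=T_{0,t_1}(y^0)\prod_{l=1}^\nu\Big[N\sum_jw_j(t_l,y^0+\dots+y^{l-1})\,\nabla_jT_{t_l,t_{l+1}}(y^l)\Big].$$

Put $\tau_l=t_{l+1}-t_l$ and $\lambda^l_j=N\Phi_j(t_{l+1})-N\Phi_j(t_l)$, so that $\lambda_j^l\ge\kappa N\tau_l$. Let $\mathcal E=\sum_{l,j}\ell(y^l_j,\lambda^l_j+1)$. The $y^l_j$ sum to $N$, and so do the $\lambda^l_j$. Since $|\sqrt y-\sqrt\lambda|\le1+\sqrt{\ell(y,\lambda+1)}$, the Cauchy–Schwarz inequality yields

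$$\sum_{l,j}|y^l_j-\lambda^l_j|\le C\sqrt{N(\mathcal E+\nu+1)}.$$

By (4.6), each $w$ in $\mathcal T$ therefore has norm at most $C\delta\sqrt{(\mathcal E+\nu+1)/N}$. Applying (4.5),

$$|\mathcal T|\le C^{\nu+1}\delta^\nu(\mathcal E+\nu+1)^{\nu/2}e^{-7\mathcal E/8}\prod_{l=1}^\nu\tau_l^{-1/2}\prod_{l=0}^\nu\prod_jg_{\lambda^l_j}(y^l_j).$$

The bound $x^{\nu/2}\le\Gamma(1+\nu/2)e^x$ gives

$$(\mathcal E+\nu+1)^{\nu/2}e^{-\mathcal E/8}\le C^{\nu+1}\Gamma(1+\nu/2).$$

The log-sum inequality gives

$$\mathcal E\ge\sum_j\ell(k_j,N\Phi_j(1)+\nu+1)\ge I(k)-\frac{\nu+1}\kappa.$$

Consequently,

$$|\mathcal T|\le C^{\nu+1}\delta^\nu e^{-3I(k)/4}\,\Gamma(1+\nu/2)\prod_{l=1}^\nu\tau_l^{-1/2}\prod_{l=0}^\nu\prod_jg_{\lambda^l_j}(y^l_j). \tag{4.8}$$

**Construction 4.1.** Given $k\in\mathcal K$, proceed as follows.

1. Draw $\nu\ge0$ with probability $2^{-\nu-1}$.
2. Draw $(\tau_0,\dots,\tau_\nu)$ from the Dirichlet$(1,\frac12,\dots,\frac12)$ law, whose density is $\Gamma(1+\nu/2)\Gamma(1/2)^{-\nu}\prod_{l\ge1}\tau_l^{-1/2}$. Let $l^*$ index a largest gap.
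3. For $l\ne l^*$, draw the $y^l_j$ independently from $g_{\lambda^l_j}$. Choose $y^{l^*}$ so that $\sum_ly^l=k$.
4. If any $y^l_j$ is negative, set $\hat P(k)=0$. Otherwise, let $\hat P(k)$ be $\mathcal T/\mathrm{Po}(N,N)$ divided by the joint density of the draws.

The expected cost is bounded, and $\mathbb E\hat P(k)=P(k)$ by (4.7). The only factors $g_\lambda$ in (4.8) that do not cancel are those with $l=l^*$. By (4.4), their product is at most $((\nu+1)/(\kappa N))^{J/2}$. Hence

$$|\hat P(k)|\le C(C\delta)^\nu N^{-(J-1)/2}e^{-3I(k)/4}\le\bar P(k) \tag{4.9}$$

for small $\delta$ and large $C_0$. This also proves the upper bound in (a).

### 4.2. The lower bound on $P(k)$

For each $j$, place $k_j$ points of type $j$ in $[0,1]$, all independently, with density $q_j/\Phi_j(1)$. Let $R(t)$ count the points of each type strictly before $t$. The chain and the Poisson process with rates $Nq_j(t)$ have the same total rate. Comparing their path densities gives

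$$\mathsf P_1(k)=T_{0,1}(k)\,\mathbb E\mathcal L,\qquad\mathcal L\doteq\prod_{\text{points }(t,j)}\Big(1+\frac{w_j(t,R(t))}{q_j(t)}\Big).$$

Each $R_j(t)$ is binomial with parameters $k_j$ and $\Phi_j(t)/\Phi_j(1)$. With $u=u(k)$, (4.6) then implies

$$\mathbb E|w(t,R(t))|^2\le C\delta^2(1+u)^2/N.$$

Deleting one point changes $w$ by at most $\delta/N$. Condition on the location of each point in turn, and use $\log(1+x)\ge x-Cx^2$ for $x\ge\kappa-1$. This gives

$$\mathbb E\log\mathcal L\ge\sum_j\frac{k_j}{\Phi_j(1)}\int_0^1\mathbb Ew_j(t,R(t))\,dt-C\delta(1+u)^2.$$

Since $\sum_jw_j=0$, the coefficient $k_j/\Phi_j(1)$ may be replaced by $k_j/\Phi_j(1)-N$, whose modulus is at most $u\sqrt N/\kappa$. Thus

$$\mathbb E\log\mathcal L\ge-C\delta(1+u)^2\ge-C\delta(1+I(k)).$$

Stirling's formula gives $T_{0,1}(k)\ge cN^{-J/2}e^{-I(k)}$. Jensen's inequality now completes the proof of (a), once $C\delta\le\frac14$.

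### 4.3. Rejection

We use the following case of [14, Theorem 1]. Suppose that independent coins have success probability $\beta\le(1-\sigma)/2$, where $\sigma\in(0,1)$ is known. Then a coin with success probability $2\beta$ can be produced from at most $19/\sigma$ flips on average. The algorithm does bounded additional work per flip.

By (4.9), we may draw $\hat P(k)$ and then flip a coin with probability $(1-\hat P(k)/\bar P(k))/2$. Its overall success probability is $\beta=(1-P(k)/\bar P(k))/2$. By (a), the factory applies with $\sigma=C_0^{-2}e^{-I(k)/2}$. Complementing its output gives a coin with probability $P(k)/\bar P(k)$. By Wald's identity, its expected cost is at most $Ce^{I(k)/2}$.

The trial in (b) draws $k$ from $g$ and fails if $k\notin\mathcal K$. Otherwise it continues with probability

$$\frac{\omega(k)\bar P(k)}{C_0\Lambda g(k)}\le e^{-I(k)/2},$$

and in that case returns $k$ if the $P(k)/\bar P(k)$ coin succeeds. The return probabilities are as claimed, and the expected cost is bounded for each $k$. This proves Proposition 4.1. □

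### 4.4. Proof of Theorem 3.1

Choose $\kappa$ so that $\pi_j\ge2\kappa$ for every tilt path. Consider a block of $N$ steps that starts from $\bar X_i=x$, and put $h=N/n$. Its counts form the chain $S$ with

$$f(y)=\pi\big((i+1+N|y|)/n,\ x+hvy\big).$$

This function is $Ch$-Lipschitz.

Suppose that the block lies in one cell and that

$$N\le N_0\doteq\lfloor c_0n^{2s/(2s+1)}\rfloor.$$

Apply Lemma 2.2, with $r=s$, to

$$\dot y=\pi(t,x+vy),\qquad y(i/n)=0. \tag{4.10}$$

For the resulting polynomial, set $\Phi(t)=y(i/n+ht)/h$ and $q=\dot\Phi$. Then $q$ is a probability vector with entries at least $\kappa$, and $|\Phi(t)|=t$. Moreover,

$$|f(\Phi(t))-q(t)|\le C(h^s+1/n).$$

Since $h^s\sqrt N\le c_0^{s+1/2}$, (4.1) holds for small $c_0$.

Let $g$ be the law obtained by drawing $k_j$ independently from $g_{N\Phi_j(1)}$ for $j<J$, and setting $k_J=N-\sum_{j<J}k_j$. By (4.2) and (4.4), inequality (4.3) holds with $\omega=1$ and a constant $\Lambda$. Repeating the trial until it succeeds produces $S_N$, and hence $\bar X_{i+N}=x+vS_N/n$, at bounded expected cost.

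The steps from $i$ to $i'$ can be divided into at most $\ell+(i'-i)/N_0$ such blocks. □

**Remark 4.1.** For analysis we may instead define $\Phi$ from the exact solution of (4.10). Then (4.1), and hence Proposition 4.1(a), holds for every block with $N\le c_1n$, whether or not it lies in one cell. Here $c_1>0$ is a small constant.

## 5. An example: proof of Theorem 3.4

Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$, with derivatives of order $0,\dots,s$ bounded by $\frac14$. Let $M=k^2$, where the integer $k$ is chosen below so that $k\to\infty$ and $M=o(n)$. Put $N=\lfloor n/M\rfloor$ and $h=N/n$. For $\sigma\in[-1,1]^M$, define

$$p_1(x)=\frac12+h^s\sum_{l=0}^{M-1}\sigma_l\,\psi(x_1/h-l),\qquad p_2=1-p_1.$$

Condition 2.1 holds, and each evaluation of $p$ reveals at most one $\sigma_l$. Let $\mathcal S_\pm$ be the set of $\sigma\in\{-1,1\}^M$ with $\sum_l\sigma_l=\pm k$.

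### 5.1. Distinguishing the two sets

Suppose that a procedure decides between $\mathcal S_+$ and $\mathcal S_-$ correctly with probability at least $3/4$, using at most $Q$ evaluations on average for every $\sigma$. Stop it after $8Q$ evaluations. It is still correct with probability at least $5/8$.

Assume that $8Q\le M/8$, and let $\sigma$ be uniform on one of the two sets. Given any history, the next new sign is positive with probability in $[\frac14,\frac34]$ under either hypothesis. The two probabilities differ by at most $2/k$. By the chain rule, the relative entropy between the two laws of the transcript is at most $CQ/M$. Their total variation distance is at least $1/4$, so Pinsker's inequality gives $Q\ge cM$. The same conclusion is immediate if $8Q>M/8$.

### 5.2. Reduction of the two problems

The first coordinate of $X_i$ is $i/n$. Hence the second coordinate of $nX_n$, denoted by $S$, is a sum of independent Bernoulli variables. For sign vectors $\sigma$, its law depends only on $\sum_l\sigma_l$. Also,

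$$\mathbb ES=\frac n2+\mu\sum_l\sigma_l,\qquad\mu\doteq h^s\sum_{i<N}\psi(i/N),\qquad\mu k\asymp nM^{-s-1/2}.$$

For (b), choose $M\asymp n^{1/(2s+1)}$ so that $\mu k\ge2\sqrt n$. By Chebyshev's inequality, the sign of $S-n/2$ identifies the set containing $\sigma$ with probability at least $15/16$. An approximate sample does so with probability at least $13/16$. Part (b) follows from Subsection 5.1.

For (a), choose $M\asymp m$ so that $1\le\varepsilon\mu k\le C$. Then $\mu k/n\le Ca^2\varepsilon=o(\varepsilon)$. Likewise $X^0_2(1)=\frac12+o(\varepsilon)$ for $\sigma\in\mathcal S_\pm$, so Condition 3.1 holds.

Consider any $\sigma\in[-1,1]^M$ with $|\sum_l\sigma_l|\le k$. Let $S'$ be $S$ with one summand removed, and let $\bar o$ be the average of the odds of the remaining summands. Since $h^{2s}\le Cn^{-2/3}=o(\varepsilon)$,

$$\bar o=1+O(\mu k/n+1/n+h^{2s})=1+o(\varepsilon).$$

Put $j_0=\lceil nz\rceil$. Newton's inequalities for the elementary symmetric functions of the odds give, for $j_0-1\le j\le n-1$,

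$$\frac{\mathbb P\{S'=j+1\}}{\mathbb P\{S'=j\}}\le\frac{n-1-j}{j+1}\,\bar o\le\frac{1-2\varepsilon}{1+2\varepsilon}\,\bar o\le1-\varepsilon.$$

Therefore

$$Z_n\le\mathbb P\{S'\ge j_0-1\}\le\varepsilon^{-1}\mathbb P\{S'=j_0-1\}.$$

The last probability is the derivative of $Z_n$ with respect to the success probability of the removed summand. Thus every such partial derivative of $\log Z_n$ is at least $\varepsilon$.

Integrate along the segment from some $\sigma^-\in\mathcal S_-$ to some $\sigma^+\in\mathcal S_+$ with $\sigma^+\ge\sigma^-$. The two values of $\log Z_n$ differ by at least $2\varepsilon\mu k\ge2>\log4$. An estimate within a factor of 2 therefore identifies the set containing $\sigma$, and (a) follows. □

**Remark 5.1.** The lower bound on $p_j$ cannot be dropped from Theorem 3.1. Compare $p_1=0$ with $p_1=h^s\psi(x_1/h-l)$ for a uniformly chosen $l$, where $M=\lfloor cn^{1/(s+1)}\rfloor$. In the first case $S=0$. In the second, $S>0$ with probability at least $1-e^{-\mu}$, which is close to 1 for small $c$. A sampler must then find the bump, and this takes order $n^{1/(s+1)}$ evaluations.

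## 6. Proofs of Theorems 3.2 and 3.3

Subsections 6.1–6.3 prove Theorem 3.2. Fix one face $(\xi,z)$, and let $\chi$ be the indicator of the complement of all earlier half-spaces in the list. We construct an unbiased estimator of

$$\mathbb E[\chi(X_n)\mathbf 1\{\langle\xi,X_n\rangle\ge z\}]$$

with expected cost at most $Cm$ and second moment at most $C\,\mathbb P\{\langle\xi,X_n\rangle\ge z\}^2$. Summing over the faces then proves the theorem.

### 6.1. Computing the tilt

Put $\eta\doteq(a^2/n)^{1/4}$. Since $n^{-1/2}\le a\le1$,

$$n\varepsilon\eta^2=1,\qquad\varepsilon\eta\le n^{-1/2},\qquad\eta^2\le n^{-1/2}\le\eta. \tag{6.1}$$

The tilt will approximate a solution of

$$\dot x=D_\alpha H(x,\alpha),\qquad\dot\alpha=-D_xH(x,\alpha). \tag{6.2}$$

**Lemma 6.1.** *System (6.2) has a solution $(x^*,\alpha^*)$, with $x^*(0)=0$ and $\langle\xi,x^*(1)\rangle=z$, for which the following holds. Given $C_*$, one can compute at expected cost at most $C'm$ a random tilt path $\alpha$ and a random piecewise polynomial path $\phi$. They share a deterministic mesh of cells with comparable lengths, all exceeding $2/m$, and:*

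*(i) $\phi$ and $\alpha/\varepsilon$ are bounded by $C$, together with their derivatives on each cell, and $\alpha(1)=\theta\xi$ with $c\varepsilon\le\theta\le C\varepsilon$;*

*(ii) $\|\dot\alpha+D_xH(\phi,\alpha)\|\le C\varepsilon\eta$;*

*(iii) $\|\alpha-\alpha^*\|\le C\Delta/\sqrt n$ and $\|\phi-x^*\|\le C(\eta+\Delta/\sqrt n)$, for a random variable $\Delta$ with $1\le\Delta\le C/a$ and $\mathbb Ee^{C_*\Delta^2}\le C'$.*

*Only $C'$ depends on $C_*$.*

*Proof.* **The boundary problem.** Let $(x^\beta,\alpha^\beta)$ solve (6.2) with initial value $(0,\beta)$. With $\Pi$ the orthogonal projection onto $\xi^\perp$, define

$$\mathcal G(\beta)=(\langle\xi,x^\beta(1)\rangle-z)\xi+\Pi\alpha^\beta(1).$$

As $s\ge3$, this map has bounded second derivatives near 0. Linearizing (6.2) around $(X^0,0)$ gives

$$B\doteq D\mathcal G(0)=(\xi\xi^\top\Sigma+\Pi)\,(\Omega(0)^\top)^{-1}.$$

Conditions 2.1 and 3.1 imply $\langle\xi,A\xi\rangle\ge c$. Since $\|\Omega(t)-I\|\le C(1-t)$, we get $\langle\xi,\Sigma\xi\rangle\ge c$, and hence $\|B^{-1}\|\le C$. Also $\|\mathcal G(0)\|\le K\varepsilon$.

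Thus $\beta\mapsto\beta-B^{-1}\mathcal G(\beta)$ is a contraction of a ball $\mathcal B$ about 0 of radius $C\varepsilon$. Its fixed point $\beta^*$ defines $(x^*,\alpha^*)$. We have $\alpha^*(1)=\theta^*\xi$ with

$$\theta^*=\frac{z-\langle\xi,X^0(1)\rangle}{\langle\xi,\Sigma\xi\rangle}+O(\varepsilon^2)\in[c_2\varepsilon,C_2\varepsilon]$$

for suitable constants $c_2,C_2>0$.

**The solver.** Use cells of length comparable to $\eta^{1/(s-1)}$. Their number is of order $(n/a^2)^{1/(4s-4)}$. This is $o(m/\log n)$, because $4s-4>2s+1$.

In the variables $(x,\alpha/\varepsilon)$, the vector field in (6.2) has bounded derivatives of order at most $s-1$ while $\alpha/\varepsilon$ is bounded. Solutions remain in such a region because $\|D_xH(x,\alpha)\|\le C\|\alpha\|$. Replacing $D_x$ by difference quotients with step $\eta$ preserves the derivative bounds and changes the field by $O(\eta)$.

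Apply Lemma 2.2 cell by cell, forward or backward, with $r=s-1$. By Gronwall's inequality, both the defect and the error are $O(\eta)$ in $x$ and $O(\varepsilon\eta)$ in $\alpha$. Applied to $X^0$ and the linearized equations, the same method gives $\tilde B$ with $\|\tilde B-B\|\le C\eta$.

**The iteration.** Given $\beta\in\mathcal B$ and an approximation $\tilde{\mathcal G}$ of $\mathcal G(\beta)$, let $\beta^+$ be the projection of $\beta-\tilde B^{-1}\tilde{\mathcal G}$ onto $\mathcal B$. Then

$$\|\beta^+-\beta^*\|\le C(\varepsilon+\eta)\|\beta-\beta^*\|+C\|\tilde{\mathcal G}-\mathcal G(\beta)\|. \tag{6.3}$$

Start from 0 and make $\lceil\log_2n\rceil$ such steps, computing $\tilde{\mathcal G}$ with the solver. This gives $\|\beta-\beta^*\|\le C\eta$ at cost $O(m)$.

Make one more step, now approximating $x^\beta(1)$ by the average of $n_0$ exact samples of $\bar X_n$. The tilt path for these samples is the computed approximation of $\alpha^\beta$. By Theorem 3.1, the expected cost is at most $Cn_0m$.

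By Lemma 2.1 and (6.1), the vector $\sqrt n(\bar X_n-x^\beta(1))$ has bounded sub-Gaussian norm. The error of the average is therefore at most $(C+\zeta')/\sqrt n$, where $\mathbb Ee^{cn_0\zeta'^2}\le C$. From (6.1) and (6.3),

$$\Delta\doteq1+\sqrt n\,\|\beta^+-\beta^*\|\le C(1+\zeta').$$

A large constant $n_0$ gives $\mathbb Ee^{C_*\Delta^2}\le C'$. Since $\beta^+,\beta^*\in\mathcal B$, we also have $\Delta\le C/a$.

**The terminal condition.** Solve forward from $(0,\beta^+)$, obtaining terminal values $(\tilde x,\tilde\alpha)$. Let $\theta$ be the point of $[c_2\varepsilon,C_2\varepsilon]$ nearest to $\langle\xi,\tilde\alpha\rangle$. Then

$$|\theta-\theta^*|\le C\Delta/\sqrt n,\qquad\|\tilde x-x^*(1)\|\le C(\eta+\Delta/\sqrt n).$$

Obtain $(\phi,\alpha)$ by solving backward from $(\tilde x,\theta\xi)$. Properties (i) and (ii) are immediate. Gronwall's inequality bounds both errors in (iii) by $C(\eta+\Delta/\sqrt n)$. Finally,

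$$\|\dot\alpha-\dot\alpha^*\|\le C(\|\alpha-\alpha^*\|+\varepsilon\|\phi-x^*\|+\varepsilon\eta).$$

A second application of Gronwall's inequality, with (6.1), gives the stated bound on $\alpha-\alpha^*$. □

### 6.2. The estimator

We condition on the output of Lemma 6.1 until the end of Subsection 6.3. Write $\phi_i=\phi(i/n)$ and $\psi_i=\Psi_i(\bar X_i)-\Psi_i(\phi_i)$, and define

$$\varphi(x)=e^{-n\theta(\langle\xi,x\rangle-z)}\mathbf 1\{\langle\xi,x\rangle\ge z\},\qquad\Xi=e^{-n\theta z+\sum_i\Psi_i(\phi_i)},\qquad W=e^{\sum_i\psi_i}.$$

By (2.1),

$$\mathbb E[\chi(X_n)\mathbf 1\{\langle\xi,X_n\rangle\ge z\}]=\Xi\,\mathbb E[W\chi(\bar X_n)\varphi(\bar X_n)], \tag{6.4}$$

and the same identity holds with $\chi=1$.

Relabel the increments so that $\bar v\doteq\langle\xi,v_1-v_J\rangle>0$. For a final block of $N$ steps starting at $x$, define a law $g$ as follows. Draw $k_j$ independently from $g_{N\Phi_j(1)}$ for $1<j<J$. With $k_J=N-\sum_{j<J}k_j$, the quantity $\langle\xi,vk\rangle$ increases with $k_1$ in steps of $\bar v$. Let $k_1$ be the least integer for which $\langle\xi,x+vk/n\rangle\ge z$, plus an independent geometric variable on $\mathbb N_0$ with ratio $e^{-\theta\bar v}$.

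We have $1-e^{-\theta\bar v}\ge c\varepsilon$ and $1/\varepsilon=a\sqrt n$. Together with (4.2) and (4.4), this gives

$$\varphi(x+vk/n)N^{-(J-1)/2}e^{-I(k)/4}\le\Lambda g(k),\qquad\Lambda=Ca\sqrt{n/N}. \tag{6.5}$$

**Construction 6.1.** Let $\bar k=\lceil\log_4m\rceil$, and put $n_k=n-\lceil n4^{-k}\rceil$ for $1\le k\le\bar k$. Each step below uses fresh randomness.

1. Subdivide the cells into $O(m)$ grid intervals of length at most $1/m$. Estimate $\Xi$ by Lemma 2.3, using the interpolants (2.2) and $\varrho=m/n$. Call the result $\hat\Xi$.
2. Draw $\nu\ge0$ with probability $2^{-\nu-1}$. Draw $i_1,\dots,i_\nu$ independently and uniformly from $\{0,\dots,n-1\}$. Let $\iota$ be their maximum, with $\iota=0$ if $\nu=0$, and put $N=\min\{n-n_{\bar k},n-\iota\}$.
3. Run the tilted chain up to time $n-N$, splitting each trajectory into three independent continuations at each time $n_k$. Use Theorem 3.1 to generate the states at the times $n_k$, $i_l$, and $n-N$.
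4. For each of the $3^{\bar k}$ trajectories, put
$$\hat W=\frac{2^{\nu+1}}{\nu!}\prod_{l=1}^\nu(n\psi_{i_l}).$$
5. For each trajectory, run one trial of Proposition 4.1(b) on the final block, with $\omega(k)=(\chi\varphi)(\bar X_{n-N}+vk/n)$ and with $g,\Lambda$ from (6.5). Put $\hat\varphi=C_0\Lambda$ if it succeeds, and $\hat\varphi=0$ otherwise.
6. Return $\hat\Xi\,\mathcal A$, where $\mathcal A$ is the average of $\hat W\hat\varphi$ over the trajectories.

Since $N\le2n/m\le N_0$, the final block lies in the last cell and Subsection 4.4 supplies its polynomial $\Phi$. Step 5 gives

$$0\le\hat\varphi\le Ca\sqrt{n/N},\qquad\mathbb E[\hat\varphi\mid\mathcal F_{n-N}]=\mathbb E[(\chi\varphi)(\bar X_n)\mid\mathcal F_{n-N}], \tag{6.6}$$

where the draws of Step 2 are held fixed. For a fixed trajectory, the mean of $\hat W$ over these draws is $W$, by the exponential series. Hence the estimator is unbiased for (6.4).

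Step 1 has expected cost $O(m)$. Given $\nu$, the remaining expected cost is at most

$$C\sum_{k=0}^{\bar k}3^k(1+\nu+4^{-k}m)\le C(1+\nu)m.$$

Since $\mathbb E\nu=1$, the cost bound follows.

### 6.3. The second moment

By Lemma 2.3 and (2.2),

$$\mathbb E\hat\Xi^2\le\Xi^2\exp\{Cn^2\varepsilon^2m^{-2s-1}\}\le C\,\Xi^2. \tag{6.7}$$

**The weights.** Put $Y=\Delta+\sqrt n\max_i\|\bar X_i-x^*(i/n)\|$. Lemma 2.1, applied to $x^*$ with $\rho=C\Delta/\sqrt n$, gives $Y\le C(\Delta+\zeta)$. By Lemma 6.1,

$$\|D\Psi_i(\phi_i)\|\le C\varepsilon\eta,\qquad\|D^2\Psi_i\|\le C\varepsilon,\qquad\|\bar X_i-\phi_i\|\le C(\eta+Y/\sqrt n).$$

Taylor's formula and (6.1) give $n|\psi_i|\le C(1+\varepsilon Y^2)$. Therefore $|\hat W|\le2\exp\{C(1+\varepsilon Y^2)\}$.

Let $\mathbb E'$ denote expectation given the draws of Step 2. As $\varepsilon\to0$,

$$\mathbb E'[\hat W^2+|\hat W|]\le Ce^{\Delta^2}.$$

Apply Remark 4.1 and (6.5) to the last $\min\{n-i,\lfloor c_1n\rfloor\}$ steps, and sum over $k$. This gives

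$$\mathbb E[\varphi(\bar X_n)\mid\mathcal F_i]\le Ca\sqrt{\frac n{n-i}},\qquad0\le i<n. \tag{6.8}$$

Put $\tau=n/(n-\iota)$. Given Step 2, $\hat W$ is $\mathcal F_\iota$-measurable, so

$$\mathbb E'[(\hat W^2+|\hat W|)\varphi(\bar X_n)]\le Ca\sqrt\tau\,e^{\Delta^2}. \tag{6.9}$$

Bounding the maximum over the $i_l$ by a sum gives $\mathbb E\sqrt\tau\le C$ and $\mathbb E\tau\le C\log n$.

**The branching average.** Choose two of the $3^{\bar k}$ trajectories independently and uniformly. They separate at time $n_k$ with probability at most $3^{1-k}$. In that case, use $2|\hat W\hat W'|\le\hat W^2+\hat W'^2$ and symmetry. By conditional independence, (6.6), and (6.8),

$$\mathbb E'[|\hat W\hat W'|\hat\varphi\hat\varphi']\le\mathbb E'[\hat W^2\hat\varphi\hat\varphi']\le Ca2^k\,\mathbb E'[\hat W^2\hat\varphi].$$

The two trajectories coincide with probability $3^{-\bar k}$. In that case (6.6) gives $\hat\varphi^2\le Ca(2^{\bar k}+\sqrt\tau)\hat\varphi$. Summing these contributions and using (6.9),

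$$\mathbb E\mathcal A^2\le Ca^2e^{\Delta^2}\,\mathbb E[\sqrt\tau+3^{-\bar k}\tau]\le Ca^2e^{\Delta^2}. \tag{6.10}$$

The last step holds because $3^{\bar k}\ge\sqrt m\ge\log n$.

**The mean.** Consider now the last $N=\lfloor c_1n\rfloor$ steps, with $\Phi$ as in Remark 4.1. With probability at least $\frac12$, the state $x=\bar X_{n-N}$ is within $C\Delta/\sqrt n$ of $x^*(1-N/n)$. On this event, Gronwall's inequality places the endpoint $x+Nv\Phi(1)/n$ of the block's ODE within $C\Delta/\sqrt n$ of $x^*(1)$.

Take each $k_j$, $1<j<J$, within $\sqrt N$ of $N\Phi_j(1)$. Take $k_1$ among the first $\lceil1/\varepsilon\rceil$ values that put $x+vk/n$ in the half-space. This gives at least $cN^{(J-2)/2}/\varepsilon$ vectors $k$. Each has $\varphi(x+vk/n)\ge c$ and $u(k)\le C\Delta$. Each lies in $\mathcal K$, since $\Delta\sqrt n\le Cn\varepsilon=o(n)$. Proposition 4.1(a) and (4.2) therefore give

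$$\mathbb E\varphi(\bar X_n)\ge ca\,e^{-C\Delta^2}.$$

For a fixed trajectory, the mean of $(-1)^\nu\hat W$ is $1/W$. Hence (6.9) gives $\mathbb E[\varphi(\bar X_n)/W]\le Cae^{\Delta^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W\varphi(\bar X_n)]\ge\frac{(\mathbb E\varphi(\bar X_n))^2}{\mathbb E[\varphi(\bar X_n)/W]}\ge ca\,e^{-C\Delta^2}. \tag{6.11}$$

Combine (6.7), (6.10), (6.11), and (6.4) with $\chi=1$. Since $\hat\Xi$ and $\mathcal A$ are independent,

$$\mathbb E[(\hat\Xi\mathcal A)^2]\le Ce^{C_3\Delta^2}\,\mathbb P\{\langle\xi,X_n\rangle\ge z\}^2,$$

where $C_3$ does not depend on $C_*$. Take $C_*=C_3$ in Lemma 6.1 and remove the conditioning. Theorem 3.2 follows. □

### 6.4. Proof of Theorem 3.3

Let $\chi_l(x)$ indicate that $l$ is the least index minimizing $g_l+\langle\xi_l,(x-\hat x_n)/\varepsilon\rangle$. We estimate each $\mathbb E[\chi_l(X_n)e^{-F_n(X_n)}]$ separately and add the results. Fix $l$.

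Use $O(n/N_0)$ cells of at most $N_0$ steps. Euler's method with difference quotients gives, at cost $O(n/N_0)$, a piecewise linear $\gamma$ with

$$\gamma(1)=-\xi_l,\qquad\sup_t\|\dot\gamma+Db(X^0)^\top\gamma\|\to0.$$

Take $\alpha=\varepsilon\gamma$, and put $R=\chi_l(\bar X_n)e^{-F_n(\bar X_n)}L$.

**The exact likelihood ratio.** Write $x_i=X^0(i/n)$. Undoing the summation by parts and expanding $H$ to second order gives

$$-n\langle\alpha_n,x_n\rangle+\sum_i\Psi_i(x_i)=a^{-2}\big(\tfrac12\langle\xi_l,\Sigma\xi_l\rangle+o(1)\big).$$

The gradient of $\Psi_i$ is $O(\varepsilon)$ everywhere. By continuity of $Db$, it is uniformly $o(\varepsilon)$ within distance $\sqrt\varepsilon$ of $x_i$. Thus

$$|\Psi_i(x)-\Psi_i(x_i)|\le o(\varepsilon)\|x-x_i\|+C\sqrt\varepsilon\,\|x-x_i\|^2.$$

Lemma 2.1 gives $\max_i\|\bar X_i-x_i\|\le C(\varepsilon+\zeta/\sqrt n)$. Where $\chi_l=1$, we have $F_n(x)\ge a^{-2}g_l-n\langle\alpha_n,x-\hat x_n\rangle$. Together with (2.1), these estimates yield

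$$R\le\exp\{-a^{-2}U(0,0)+o(1)(a^{-2}+\zeta^2)\}, \tag{6.12}$$

with a deterministic $o(1)$.

**Estimating the likelihood ratio.** Mark indices in advance with probability $\varrho=\min\{1,1/(a^2N_0)\}$. Generate $\bar X$ at the marks and at the endpoints of the cells. By Theorem 3.1, the expected cost is at most $Ca^{-2}n^{1/(2s+1)}$.

On each cell, let $\phi=x+vy$ be the polynomial path of Subsection 4.4, started from the state at the beginning of the cell. Let $c_i$ be its interpolant (2.2). By Lemma 2.1, on the $j$th cell,

$$|\Psi_i(\bar X_i)-c_i|\le C\varepsilon N_0^{-1/2}(1+\zeta_j),$$

where $\zeta_j$ is sub-Gaussian given the preceding cells. These differences are also bounded.

Replace $\exp\{\sum_i\Psi_i(\bar X_i)\}$ in $R$ by the estimator of Lemma 2.3, and call the result $\hat R$. The generated states can be regarded as part of a complete trajectory that is independent of the marks. Given that trajectory, $\hat R$ has mean $R$ and second moment at most $R^2\mathcal J$, where

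$$\mathcal J=\exp\Big\{C\frac{N_0}n\sum_j(1+\zeta_j)^2\Big\}.$$

There are $O(n/N_0)$ cells, and $N_0/n\to0$. Successive conditioning and Jensen's inequality show that each fixed moment of $\mathcal J$ is bounded for large $n$.

For $\lambda\in(0,1)$, Hölder's inequality gives

$$\mathbb E\hat R^2\le(\mathbb ER)^{1-\lambda}\big(\mathbb E[R^{(1+\lambda)/\lambda}\mathcal J^{1/\lambda}]\big)^\lambda.$$

Since $\mathbb ER\le\mathbb Ee^{-F_n(X_n)}$, (3.1) and (6.12) imply that

$$\liminf_{n\to\infty}-a^2\log\mathbb E\hat R^2\ge(1-\lambda)V(0,0)+(1+\lambda)U(0,0).$$

Letting $\lambda\downarrow0$ and summing over the finitely many $l$ proves the theorem. □
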